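# Assortment Bandits for Independent Random Utility Models under Index and Value-Index Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online assortment optimization with $n$ products and $T$ customers whose utilities are independent, with unknown continuous distributions. The multinomial logit model belongs to this class and admits $\tilde O(\sqrt{nT})$ regret. We settle whether such guarantees extend to the whole class. If only the chosen item is observed, they do not: for large $T$ the minimax regret is $\Theta(\sqrt{NT})$, where $N$ is the number of feasible assortments. This holds even when the utilities are known constants plus i.i.d. noise of unknown law. Moreover, no algorithm has regret $\mathrm{poly}(n)\,T^{1-c}$ for any $c>0$. If the value of the chosen item is also observed, for example as a response time, we obtain regret $\tilde O(\sqrt{nT}+n^2)$ with no further assumption on the distributions. The leading term is optimal up to logarithmic factors.

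## 1 Introduction

We study a seller who offers at most $k$ of $n$ products to each of $T$ customers. A customer draws an independent utility for each offered product and for the option of buying nothing, and takes the alternative of highest utility. The seller earns the revenue of that alternative and does not know the utility distributions. Performance is measured by regret against the best fixed assortment.

This *independent random utility model* includes the multinomial logit model and the probit model with independent errors. Learning is well understood for logit, where the algorithms rely on the Gumbel form of the noise. A seller seldom has grounds to assume that form. This raises the following question, which to our knowledge has been open.

> Is independence of utilities enough for regret $\mathrm{poly}(n)\sqrt T$, or for any bound of the form $\mathrm{poly}(n)\,T^{1-c}$?

The answer depends on one extra number per round. Under *index feedback*, the seller sees only what was chosen. Under *value-index feedback*, introduced for the $k$-max bandit by Wang, Chen and Vojnović (2023), the seller also sees the winning value.

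Such a value arises in race models of decision making. Each alternative has an independent finishing time, and the first to finish is chosen (Marley and Colonius, 1992). A choice together with its response time is then value-index feedback.

Two features separate our problem from the $k$-max bandit. First, revenue is not monotone in the utilities, because a cheap product can take sales from an expensive one. Second, revenue depends discontinuously on the realized values, so rounding them to a grid gives no distribution-free guarantee.

### 1.1 Related work

For the logit model in which buying nothing has the largest weight, Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{nT})$. Chen and Wang (2018) give a matching lower bound. Extensions concern particular families, such as nested logit (Chen, Shi, Wang and Zhou, 2021). Saha and Gopalan (2020) allow general i.i.d. noise, but seek the best single item.

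For the full independent class, the best earlier upper bound we know is $O(\sqrt{NT})$. It treats each of the $N$ assortments as a separate arm (Audibert and Bubeck, 2009). The best earlier lower bound we know is the one for logit.

The closest hardness result is by Chen, Han and Wang (2021), who prove $\Omega_k(\sqrt{n^kT})$ regret for logit with adversarial weights. Their instance is a mixture of logits, with utilities correlated across products, and their constant depends on $k$ in an unknown way. We borrow their plan of hiding a set that none of its proper subsets reveals, and carry it out without correlation. Chierichetti, Kumar and Tomkins (2018) prove query lower bounds for general random utility models, which also allow correlation.

Our algorithm builds on three ideas of Wang, Chen and Vojnović (2023):

1. An outcome is decomposed into independent binary arms.
2. Errors are weighted by the probability that these arms are triggered, following Wang and Chen (2017).
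3. A fictitious arm stands for values not yet observed.

Their setting has finite supports and the maximum as reward. For that reward and bi-Lipschitz distribution functions, Chen, Wang, Huang and Chen (2026) obtain regret $\tilde O(T^{3/4})$. We also use optimism in stochastic order (Chen et al., 2016) and a variant of the Nelson–Aalen estimator (Aalen, 1978). Li et al. (2024) use response times in bandits, for binary choices under a parametric diffusion model.

**Table 1.** Regret bounds for assortment bandits.

| | Utilities | Feedback | Regret |
|---|---|---|---|
| Agrawal et al. (2019) | logit | index | $\tilde O(\sqrt{nT})$ |
| Chen, Han and Wang (2021) | correlated | index | $\Theta_k(\sqrt{n^kT})$, large $T$ |
| Theorem 4.2 | i.i.d. noise | index | $\Theta(\sqrt{NT})$, large $T$ |
| Theorem 4.4 | independent | index | $\tilde\Omega_c(T)$ for $T\le n^c$, $k\ge c+2$ |
| Theorem 3.4 | independent | value-index | $\tilde O(\sqrt{nT}+n^2)$ |

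### 1.2 Summary of contributions

- Under value-index feedback, we give an algorithm with regret $\tilde O(\sqrt{nT}+n^2)$ for all continuous distributions and all $k$. It is optimal up to logarithms when $k\le n/3$ and $T\ge n^3$.

- We show that every system of choice probabilities near a generic logit model arises from the same utility constants and some i.i.d. noise. This yields the large-horizon minimax regret under index feedback, up to universal constants, for every $k$.

- Under index feedback, we show that regret can stay linear, up to logarithms, over any polynomial horizon. This holds even without a capacity constraint.

**Organization of the paper.** Section 2 defines the problem. Sections 3 and 4 treat value-index and index feedback, respectively. Section 5 concludes. The proofs are in the appendix.

## 2 Problem formulation

Let $n\ge3$, $1\le k\le n$ and $T\ge2$. The products are $[n]=\{1,\dots,n\}$, and alternative $0$ is buying nothing. The revenues $r_i\in[0,1]$ are known, and $r_0=0$. Let
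$$\mathcal F=\{S\subseteq[n]:|S|\le k\},\qquad N=|\mathcal F|,\qquad S^+=S\cup\{0\}.$$

The utilities $U_0,\dots,U_n$ are independent real random variables with unknown continuous distribution functions. They are drawn afresh in each round. We work with the *times* $X_i=e^{-U_i}\in(0,\infty)$. For an assortment $S$, the winner, the winning time and the expected reward are
$$I=\arg\min_{i\in S^+}X_i,\qquad Z=\min_{i\in S^+}X_i,\qquad \rho(S)=\mathbb E[r_I].$$

In round $t$ the seller offers $S_t\in\mathcal F$. The seller observes $I_t$ under index feedback, and $(I_t,Z_t)$ under value-index feedback. The regret is
$$R(T)=T\max_{S\in\mathcal F}\rho(S)-\mathbb E\sum_{t=1}^T\rho(S_t).$$

The *cumulative hazard* $\Lambda_i(x)=-\log\Pr[X_i>x]$ is a continuous nondecreasing map from $[0,\infty)$ to $[0,\infty]$. Where it is finite, we also regard it as a measure. Put $\Lambda_S=\sum_{i\in S^+}\Lambda_i$.

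Since $\Pr[Z>x]=e^{-\Lambda_S(x)}$, the variable $\Lambda_S(Z)$ is standard exponential. For measurable $f\ge0$, Fubini's theorem gives
$$\mathbb E f(Z)=\int fe^{-\Lambda_S}\,d\Lambda_S=\mathbb E\int_0^Zf\,d\Lambda_S. \tag{2.1}$$
We write $L=\log(2nT)$.

## 3 Algorithm and regret bounds for value-index feedback

The cumulative hazard is the continuous form of the decomposition into binary arms. Alternative $i$ has an arm at each time $x$, which fires with probability $d\Lambda_i(x)$. This arm is *triggered* when $i\in S^+$ and $Z\ge x$.

### 3.1 Properties of reward functions

To recover monotonicity, we split each arm once more. A fraction $r_i$ of its hazard pays $1$, and the rest pays $0$. With $0\cdot\infty=0$, set
$$A_S=\sum_{i\in S^+}r_i\Lambda_i,\qquad B_S=\sum_{i\in S^+}(1-r_i)\Lambda_i .$$
Let $E,E'$ be independent standard exponentials. For nondecreasing $A,B:[0,\infty)\to[0,\infty]$, define
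$$\Phi(A,B)=\Pr\big[\inf\{x:A(x)>E\}<\inf\{x:B(x)>E'\}\big],$$
where $\inf\emptyset=\infty$.

**Monotonicity.** The reward is the probability of winning a race between two clocks.

**Lemma 3.1.** *We have $\rho(S)=\Phi(A_S,B_S)$. In the pointwise order, $\Phi$ is nondecreasing in $A$ and nonincreasing in $B$.*

**Smoothness.** An error in the cumulative hazards matters only at the time when the true race ends.

**Lemma 3.2.** *Let $\overline A,\underline B,b:[0,\infty)\to[0,\infty]$ be nondecreasing, with $A_S\le\overline A\le A_S+b$ and $\underline B\le B_S\le\underline B+b$. Let $Z$ be the winning time of $S$. Then*
$$0\le\Phi(\overline A,\underline B)-\rho(S)\le6\,\mathbb E\min\{1,b(Z)\}.$$

### 3.2 Algorithm for unknown distributions

For $x>0$, the number of times that arm $(i,x)$ is triggered before round $t$ is
$$Y_{i,t}(x)=\#\{s<t: i\in S_s^+,\ Z_s\ge x\}.$$
This count is nonincreasing in $x$. For each power of two $m\le T$, including $m=1$, define
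$$J_{i,m,t}(x)=\{y\in(0,x]:m\le Y_{i,t}(y)<2m\},$$
$$K_{i,m,t}(J)=\#\{s<t:I_s=i,\ Z_s\in J,\ Y_{i,s}(Z_s)<m\}.$$
Thus $J_{i,m,t}(x)$ is an interval of arms with comparable counts, and $K_{i,m,t}$ uses only the first $m$ triggers of each arm.

Abbreviate $K_m=K_{i,m,t}(J_{i,m,t}(x))$ and let $\beta=5\sqrt L$. Summing over those $m$ with $J_{i,m,t}(x)\neq\emptyset$, set
$$\underline\Lambda_{i,t}(x)=\sum_m\frac{(\sqrt{K_m}-\beta)_+^2}{m},\qquad
\overline\Lambda_{i,t}(x)=\begin{cases}\displaystyle\sum_m\frac{(\sqrt{K_m}+\beta)^2}{m}&\text{if }Y_{i,t}(x)\ge1,\\ \infty&\text{otherwise.}\end{cases} \tag{3.1}$$
Both functions are set to $0$ at $x=0$, and both are nondecreasing. The value $\infty$ acts as a fictitious arm, which fires as soon as the race enters times at which $i$ has never been observed.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Compute the bounds (3.1) for $i=0,\dots,n$.
> 2. Offer an assortment $S_t\in\mathcal F$ that maximizes
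> $$\bar\rho_t(S)=\Phi\Big(\sum_{i\in S^+}r_i\overline\Lambda_{i,t},\ \sum_{i\in S^+}(1-r_i)\underline\Lambda_{i,t}\Big).$$
> 3. Observe $(I_t,Z_t)$ and update the counts.

The algorithm uses only the order of the observed times. It therefore works when a fixed, unknown, strictly increasing function of $Z_t$ is reported.

The bounds are step functions, so each $\bar\rho_t(S)$ is a finite sum. We treat the maximization as an offline oracle and do not claim that it takes polynomial time.

**Lemma 3.3.** *Let $V_{i,t}(x)=\int_0^x(1+Y_{i,t})^{-1}d\Lambda_i$. Set*
$$b_{i,t}(x)=40L\sqrt{V_{i,t}(x)}+\frac{400L}{1+Y_{i,t}(x)}$$
*if $Y_{i,t}(x)\ge1$, set $b_{i,t}(x)=\infty$ if $Y_{i,t}(x)=0$, and set $b_{i,t}(0)=0$. With probability at least $1-1/T$, for all $i$ and all $t\le T$,*
$$\Lambda_i\le\overline\Lambda_{i,t}\le\Lambda_i+b_{i,t},\qquad \underline\Lambda_{i,t}\le\Lambda_i\le\underline\Lambda_{i,t}+b_{i,t}. \tag{3.2}$$

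**Theorem 3.4.** *There is a universal constant $C$ such that, on every instance, Algorithm 1 satisfies*
$$R(T)\le C\big(L^2\sqrt{nT}+L^3n^2\big).$$

**Proof sketch.** The three lemmas reduce the regret to a sum of widths $b_{i,t}(Z_t)$. For the first part of the width, we apply Cauchy–Schwarz with weights $\Lambda_i(Z_t)+1/n$. Their sum over an assortment has mean at most $3$, so no factor of $k$ appears. For the second part, (2.1) gives an integral against the total hazard of all alternatives. This produces the $n^2$ term.

The leading term is necessary, by an adaptation of the argument of Chen and Wang (2018).

**Theorem 3.5.** *If $k\le n/3$ and $T\ge n$, every algorithm with value-index feedback has $R(T)\ge\sqrt{nT}/108$ on some instance.*

## 4 Regret bounds for index feedback

Without the value, the seller cannot tell which arms were triggered. We show that hazards can then be moved between times in a way that almost no assortment detects.

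### 4.1 Large horizons

A *choice system* assigns a probability vector $Q(\cdot\mid C)$ on $C$ to each $C\subseteq\{0,\dots,n\}$ with $|C|\ge2$. For positive weights $w$, write $w(C)=\sum_{i\in C}w_i$. The logit system is $P_w(i\mid C)=w_i/w(C)$.

Call $w$ *generic* if the numbers $w(C)/w_i$, over all such $C$ and all $i\in C$, are distinct. A coincidence $w_jw(C)=w_iw(C')$ is a nontrivial polynomial equation unless $(C,i)=(C',j)$. Hence almost every $w$ is generic. By homogeneity, this remains true after fixing $w_0=1$.

**Theorem 4.1.** *Let $w$ be generic. Every choice system sufficiently close to $P_w$ is generated by utilities $U_i=\log w_i+\zeta_i$, where the $\zeta_i$ are i.i.d. with a smooth positive density.*

In particular, changing only the common noise law can change demand on one assortment and leave demand on every other assortment exactly the same.

**Theorem 4.2.** *For every $n$ and $k$, there are revenues, weights $w$ and a number $T_0$ with the following property. For $T\ge T_0$, every algorithm with index feedback, even one that knows $w$, has*
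$$R(T)\ge\frac{\sqrt{NT}}{125}$$
*on some instance $U_i=\log w_i+\zeta_i$ with i.i.d. noise.*

A stochastic bandit with $N$ arms and rewards in $[0,1]$ admits regret $O(\sqrt{NT})$ (Audibert and Bubeck, 2009). So Theorem 4.2 is tight up to a universal constant. For $k=n$, the minimax regret is $\Theta(\sqrt{2^nT})$ for large $T$.

### 4.2 Polynomial horizons

The threshold $T_0$ is not explicit, and Theorem 4.2 leaves room for a bound such as $\mathrm{poly}(n)\,T^{2/3}$. To exclude this for the independent class, we give an explicit construction.

**Lemma 4.3.** *Let $d\ge1$, $h\ge d+2$ and $M=2^dh$. Let $D\subseteq[n]$ have $d+1$ elements. There are independent times on $(0,1)$, with densities that lie in $[1/2,3/2]$ and equal $1$ on $(0,1/2]$, such that:*

1. *if $|S|<h$ and $D\not\subseteq S$, the winner is uniform on $S^+$;*
2. *if $S=D$, then $\Pr[I=j]-\Pr[I=0]\ge4(8M^2)^{-(d+2)}$ for every $j\in D$.*

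**Theorem 4.4.** *Let $1\le d<k\le n$ be integers and let $h=\lceil\log_2T\rceil+1$. Suppose that $n-1\ge h(4T)^{1/d}$. With revenues $(1,\frac12,\dots,\frac12)$, every algorithm with index feedback has, on some instance,*
$$R(T)\ge\frac{T}{(3\cdot2^dh)^{2d+4}}-1 .$$

For fixed $d$, the regret is thus $\Omega(T/\log^{2d+4}T)$ with only $n=O(T^{1/d}\log T)$ products. Given $a,c>0$, take $d>a/c$. Then no algorithm has regret $O(n^aT^{1-c})$, whether $k=d+1$ or $k=n$.

On the same instances, with $d\ge3$, observing the winning time reduces the regret to $\tilde O(T^{1/2+1/(2d)})$ by Theorem 3.4.

## 5 Conclusion

Independence of utilities does not make assortment learning statistically tractable from choices alone. Over large horizons, treating the assortments as unrelated arms is minimax optimal. Observing the winning value restores the logit rate, up to logarithms and an additive $\tilde O(n^2)$ term.

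We have not determined whether that term can be removed. It also remains open whether Theorem 4.4 holds for i.i.d. noise, and when the maximization in Algorithm 1 can be done efficiently.

## Appendix A. Change of measure

Run one algorithm on two instances, with expectations $\mathbb E$ and $\mathbb E'$. Let $\mathrm{KL}(S)$ be the Kullback–Leibler divergence of the first feedback law from the second when $S$ is offered. For any function $\nu\in[0,T]$ of the history, the chain rule and Pinsker's inequality give
$$\mathbb E'\nu\le\mathbb E\nu+T\Big(\tfrac12\,\mathbb E\sum_{t=1}^T\mathrm{KL}(S_t)\Big)^{1/2}. \tag{A.1}$$
This is the standard argument of Auer et al. (2002).

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

The two clocks in $\Phi(A_S,B_S)$ have continuous survival functions $e^{-A_S}$ and $e^{-B_S}$. Their minimum has the law of $Z$, so it lies almost surely in $\{\Lambda_S<\infty\}$. Integrating over this set,
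$$\Phi(A_S,B_S)=\int e^{-A_S-B_S}\,dA_S=\sum_{i\in S^+}r_i\int e^{-\Lambda_S}\,d\Lambda_i=\sum_{i\in S^+}r_i\Pr[I=i].$$
For fixed $E$ and $E'$, increasing $A$ advances the first clock, and decreasing $B$ delays the second. ∎

### B.2 Proof of Lemma 3.2

The lower bound follows from Lemma 3.1.

Write $A=A_S$ and $B=B_S$. Let $\tau'\le\tau$ be the clocks of $\overline A$ and $A$, both built from $E$. Let $\sigma\le\sigma'$ be the clocks of $B$ and $\underline B$, both built from $E'$. We may take $Z=\min\{\tau,\sigma\}$. Put
$$\omega=\mathbb E\min\{1,b(Z)\},\qquad x_*=\inf\{x:b(x)>1\}.$$
The difference to be bounded is at most
$$\Pr[\tau'<\sigma\le\tau]+\Pr[\sigma\le\tau'<\sigma',\ \tau'<x_*]+\Pr[x_*\le\tau'<\sigma'].$$

*First term.* On this event, $\sigma=Z$ is finite. Given $\sigma=x$, the event implies $A(x)\le E<A(x)+b(x)$. This has probability at most $\Pr[\tau\ge x]\min\{1,b(x)\}$. So the first term is at most $\omega$.

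*Second term.* Given $\tau'=x<x_*$, we have $b(x)\le1$, and the event implies $\underline B(x)\le E'\le B(x)$. This has probability at most
$$e^{-B(x)}(e^{b(x)}-1)\le2b(x)\Pr[\sigma>x].$$
If $\tau'<\sigma$, then $\tau'\le Z$. Since $b$ is nondecreasing, the second term is at most $2\omega$.

*Third term.* We may assume $x_*<\infty$. For $x<x_*$,
$$\Pr[\sigma'>x]\le e^{-\underline B(x)}\le e^{1-B(x)}.$$
By continuity of $B$, we get $\Pr[\sigma'>x_*]\le e^{1-B(x_*)}$. This also holds if $x_*=0$. By independence, the third term is at most
$$e^{-A(x_*)}e^{1-B(x_*)}=e\Pr[Z>x_*]\le e\,\omega .$$

The total is at most $(3+e)\omega\le6\omega$. ∎

### B.3 Proof of Lemma 3.3

**A fixed interval.** Fix $i,m,t$ and an interval $J\subseteq\{\Lambda_i\le2L\}$. Let $X_{j,s}$ be the time of alternative $j$ in round $s$. Condition on the earlier rounds, on $S_s$, and on all $X_{j,s}$ with $j\ne i$. This fixes the set
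$$H_s=\Big\{x\in J:\ i\in S_s^+,\ Y_{i,s}(x)<m,\ x<\min_{j\in S_s^+\setminus\{i\}}X_{j,s}\Big\}.$$
Let $\kappa_s=\mathbf 1\{X_{i,s}\in H_s\}$ and $\lambda_s=\Lambda_i(H_s\cap(0,X_{i,s}])$.

For $\theta\in\mathbb R$, let $\varphi=e^\theta$ on $H_s$ and $\varphi=1$ elsewhere. The conditional expectation of $\exp(\theta\kappa_s-(e^\theta-1)\lambda_s)$ is
$$\int\varphi(x)\exp\Big(-\int_0^x\varphi\,d\Lambda_i\Big)\,d\Lambda_i(x)=1 .$$
Almost surely,
$$K:=\sum_{s<t}\kappa_s=K_{i,m,t}(J),\qquad \lambda:=\sum_{s<t}\lambda_s=\int_J\min\{m,Y_{i,t}\}\,d\Lambda_i\le\mu:=m\Lambda_i(J).$$
Iterating the conditional expectation gives $\mathbb E\exp(\theta K-(e^\theta-1)\lambda)=1$.

If $\mu=0$, then $K=0$ almost surely. Otherwise, apply Markov's inequality with $e^\theta=u/\mu$, where $u$ is the threshold for $K$, and use
$$u\log(u/\mu)-u+\mu\ge(\sqrt u-\sqrt\mu)^2.$$
It follows that each of the two events
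$$\{\sqrt K>\sqrt\mu+3\sqrt L\},\qquad\{\sqrt K<\sqrt\mu-3\sqrt L,\ \lambda=\mu\} \tag{B.1}$$
has probability at most $e^{-9L}$.

**All intervals.** For each $i$, partition $\{x>0:\Lambda_i(x)\le2L\}$ into $\lceil2LT\rceil$ consecutive cells of $\Lambda_i$-measure at most $1/T$. Consider (B.1) for all $i,m,t$ and all unions of consecutive cells. There are at most $36nL^2T^4\le36n^3T^6$ such events, so their union has probability at most $1/(2T)$.

Also, $\Lambda_{S_s}(Z_s)\le2L$ for all $s$, except with probability $Te^{-2L}\le1/(2T)$. Exclude both failures. Then $\{Y_{i,t}\ge1\}\subseteq\{\Lambda_i\le2L\}$.

Let $J$ be any interval on which $Y_{i,t}\ge m$. It lies between an inner and an outer union of consecutive cells, where the inner one may be empty. Their measures differ from $\Lambda_i(J)$ by at most $2/T$, and the inner union has $\lambda=\mu$. Since $m\le T$,
$$\Big|\sqrt{K_{i,m,t}(J)}-\sqrt{m\Lambda_i(J)}\Big|\le3\sqrt L+\sqrt2\le\beta. \tag{B.2}$$

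**The confidence bounds.** Suppose $Y_{i,t}(x)\ge1$. The nonempty intervals $J_m=J_{i,m,t}(x)$ partition $(0,x]$. By (B.2), the terms indexed by $m$ in (3.1) bound $\Lambda_i(J_m)$ from below and above. Each has error at most
$$4\beta\sqrt{\Lambda_i(J_m)/m}+4\beta^2/m .$$

There are at most $2L$ values of $m$, and $1+Y_{i,t}\le2m$ on $J_m$. By Cauchy–Schwarz,
$$\sum_m\sqrt{\Lambda_i(J_m)/m}\le2\sqrt{LV_{i,t}(x)}.$$
Each nonempty $J_m$ has $2m\ge1+Y_{i,t}(x)$, so $\sum_m1/m\le4/(1+Y_{i,t}(x))$. These two estimates give (3.2).

If $Y_{i,t}(x)=0$, then $\underline\Lambda_{i,t}(x)\le\Lambda_i(x)$ follows from (B.2) in the same way. The other inequalities are trivial. ∎

### B.4 Proof of Theorem 3.4

**Regret in one round.** Whether (3.2) holds in round $t$ is determined by the earlier rounds. When it holds, Lemma 3.1 gives $\max_S\rho(S)\le\bar\rho_t(S_t)$. Lemma 3.2 then applies with the nondecreasing function $b=\sum_{i\in S_t^+}b_{i,t}$.

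Since $400L\ge1$, the value $\min\{1,b(Z_t)\}$ is bounded by the sum of the finite expressions in Lemma 3.3, even if some count is zero. Let $\chi_t=\mathbf 1\{\Lambda_{S_t}(Z_t)\le2L\}$. Then
$$R(T)\le1+6Te^{-2L}+240L\,\mathbb E\Sigma_1+2400L\,\mathbb E\Sigma_2, \tag{B.3}$$
where
$$\Sigma_1=\sum_t\chi_t\sum_{i\in S_t^+}\sqrt{V_{i,t}(Z_t)},\qquad\Sigma_2=\sum_t\chi_t\sum_{i\in S_t^+}\frac1{1+Y_{i,t}(Z_t)}.$$

Each trigger raises the count by one. So, for every $i$ and $x>0$,
$$\sum_{t=1}^T\frac{\mathbf 1\{i\in S_t^+,\ Z_t\ge x\}}{1+Y_{i,t}(x)}\le1+\log T\le2L. \tag{B.4}$$

**Bounding $\Sigma_1$.** By Cauchy–Schwarz,
$$\Sigma_1^2\le\Big[\sum_t\sum_{i\in S_t^+}\big(\Lambda_i(Z_t)+\tfrac1n\big)\Big]\Big[\sum_t\chi_t\sum_{i\in S_t^+}\frac{V_{i,t}(Z_t)}{\Lambda_i(Z_t)+1/n}\Big].$$
The first bracket has mean at most $3T$, because $\mathbb E\Lambda_{S_t}(Z_t)=1$.

In the second bracket, write $V_{i,t}(Z_t)$ as an integral and use $\Lambda_i(Z_t)\ge\Lambda_i(x)$ for $x\le Z_t$. By (B.4), this bracket is at most
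$$2L\sum_{i=0}^n\int_{\{\Lambda_i\le2L\}}\frac{d\Lambda_i}{\Lambda_i+1/n}=2L(n+1)\log(1+2nL)\le8nL^2 .$$
Hence $\mathbb E\Sigma_1\le5L\sqrt{nT}$.

**Bounding $\Sigma_2$.** The function
$$f_t(x)=\mathbf 1\{\Lambda_{S_t}(x)\le2L\}\sum_{i\in S_t^+}\frac1{1+Y_{i,t}(x)}$$
is determined by the earlier rounds. The measure $\Gamma=\sum_{j=0}^nd\min\{\Lambda_j,2L\}$ has mass $2L(n+1)$, and it dominates $d\Lambda_{S_t}$ on $\{f_t>0\}$. By (2.1) and (B.4),
$$\mathbb E\Sigma_2\le\mathbb E\int\sum_t\mathbf 1\{Z_t\ge x\}f_t(x)\,d\Gamma(x)\le4L^2(n+1)^2 .$$
Substituting both bounds into (B.3) proves the theorem. ∎

### B.5 Proof of Theorem 3.5

Let every product have revenue $1$, and put $\varepsilon=\frac14\sqrt{n/T}$. In the instance indexed by $D\subseteq[n]$, the times are exponential with rates
$$w_0=1,\qquad w_i=(1+\varepsilon\mathbf 1\{i\in D\})/k.$$
Then $\rho(S)=w(S)/(1+w(S))$ and $w(S)\le2$. If $|D|=k$, offering $S$ therefore costs at least $\varepsilon|D\setminus S|/(9k)$.

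The feedback $(I,Z)$ has density $w_je^{-w(S^+)z}$ at $(j,z)$. For $i\in D$, the divergence of instance $D\setminus\{i\}$ from instance $D$ is
$$\mathrm{KL}(S)=\mathbf 1\{i\in S\}\,\frac{\varepsilon-\log(1+\varepsilon)}{k\,w(S^+)}\le\mathbf 1\{i\in S\}\frac{\varepsilon^2}{2k}.$$

Let $\nu_i$ count the rounds in which $i$ is offered. Choose a uniform $k$-set $D$ and a uniform $i\in D$. Given $D\setminus\{i\}$, the product $i$ is uniform among $n-k+1\ge2n/3$ candidates. Since $\sum_i\nu_i\le kT$, the average of $\mathbb E_{D\setminus\{i\}}\nu_i$ is at most $3kT/(2n)\le T/2$.

By (A.1) and Jensen's inequality, the average of $\mathbb E_D\nu_i$ is at most
$$\frac T2+T\sqrt{\frac{3\varepsilon^2T}{8n}}\le\frac{2T}3 .$$
So the average regret is at least $\varepsilon T/27=\sqrt{nT}/108$. ∎

### B.6 Proof of Theorem 4.1

Let $\delta$ be smooth with compact support in $(1,2)$, and suppose $|\delta'|<1$. Let $\xi_0,\dots,\xi_n$ be i.i.d. with cumulative hazard $u+\delta(u)$, and put $X_i=\xi_i/w_i$. Then $U_i=\log w_i-\log\xi_i$ has the required form.

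With $W=w(C)$, the choice probabilities are
$$Q_\delta(j\mid C)=\int_0^\infty w_j\big(1+\delta'(w_jx)\big)\exp\Big(-Wx-\sum_{i\in C}\delta(w_ix)\Big)dx .$$
In particular, $Q_0=P_w$. Define the linear functionals
$$y_{C,i}(\delta)=W\int_0^\infty e^{-Wx}\delta(w_ix)\,dx=\frac W{w_i}\int_0^\infty e^{-uW/w_i}\delta(u)\,du .$$
Differentiate under the integral, and integrate the term containing $\delta'$ by parts. This gives
$$\frac d{d\epsilon}Q_{\epsilon\delta}(j\mid C)\Big|_{\epsilon=0}=y_{C,j}(\delta)-\frac{w_j}W\sum_{i\in C}y_{C,i}(\delta). \tag{B.5}$$

By genericity, the exponents $w(C)/w_i$ are distinct. Exponentials with distinct exponents are linearly independent on $(1,2)$, so the functionals $y_{C,i}$ are linearly independent. Hence there is a finite-dimensional space $\mathcal D$ of smooth functions, compactly supported in $(1,2)$, on which these functionals take any prescribed values.

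The map $\delta\mapsto Q_\delta$ is continuously differentiable near $0$ in $\mathcal D$. Indeed, its integrands and their derivatives in $\delta$ are bounded by a constant times $e^{-Wx}$. The map takes values in the affine space of arrays whose entries sum to $1$ on each $C$.

Let $v$ be any array whose entries sum to $0$ on each $C$. Choose $\delta\in\mathcal D$ with $y_{C,j}(\delta)=v_{C,j}$ for all $(C,j)$. Then (B.5) equals $v_{C,j}$, so the derivative at $0$ is surjective. By the submersion theorem, the image of any neighbourhood of $0$ contains a neighbourhood of $P_w$ in that affine space. ∎

### B.7 Proof of Theorem 4.2

**Many optimal assortments.** Under logit with $w_0=1$,
$$\rho(S)-\frac12=\frac{\sum_{i\in S}w_i(r_i-\frac12)-\frac12}{1+w(S)}.$$
We choose generic weights and a family $\mathcal H\subseteq\mathcal F$ as follows.

- **Case $k\le n/3$.** Take $w_i\in(1/k,2/k)$ and $r_i=\frac12+\frac1{2kw_i}$. Let $\mathcal H$ consist of the sets of size $k$. Since $\binom n{j-1}\le\frac12\binom nj$ for $j\le k$, we have $|\mathcal H|\ge N/2$.

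- **Case $k>n/3$.** Take $w_1\in(1,2)$ and $r_1=\frac12+\frac1{2w_1}$. For $i\ge2$, take $w_i\in(0,1/n)$ and $r_i=\frac12$. Let $\mathcal H$ consist of the feasible sets that contain product $1$. By symmetry, $n|\mathcal H|/N$ is the mean size of a feasible set. Binomial coefficients increase up to $\lfloor n/2\rfloor$, so this mean is at least $\frac12\min\{k,\lfloor n/2\rfloor\}\ge n/6$.

In both cases, $|\mathcal H|\ge\max\{3,N/6\}$, and every feasible set has $\rho(S)\le\frac12$. Every $D\in\mathcal H$ has $\rho(D)=\frac12$ and $p_D:=P_w(0\mid D^+)\in(\frac14,\frac12)$.

**Improving one assortment.** Let $\gamma=\frac1{10}\sqrt{|\mathcal H|/T}$. For $D\in\mathcal H$, let $Q_D$ agree with $P_w$ except on $D^+$. There, multiply the probability of each product by $1+\gamma$, and give alternative $0$ the remaining probability
$$q_D=p_D-\gamma(1-p_D).$$
For large $T$ we have $\gamma\le\frac18$, and Theorem 4.1 realizes every $Q_D$. Under $Q_D$, each assortment other than $D$ costs at least $\gamma/2$.

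The divergence of $P_w$ from $Q_D$ vanishes unless $D$ is offered. On $D$, the two laws agree conditionally on a purchase. Since $q_D\in[\frac18,\frac12]$,
$$\mathrm{KL}(D)\le\frac{(p_D-q_D)^2}{q_D(1-q_D)}\le10\gamma^2 .$$

Let $\nu_D$ count the offers of $D$. By (A.1) and Jensen's inequality,
$$\frac1{|\mathcal H|}\sum_{D\in\mathcal H}\mathbb E_{Q_D}\nu_D\le\frac T{|\mathcal H|}+T\sqrt{\frac{5\gamma^2T}{|\mathcal H|}}\le\frac{3T}5 .$$
Some instance therefore has regret at least
$$\frac{\gamma T}5=\frac{\sqrt{|\mathcal H|T}}{50}\ge\frac{\sqrt{NT}}{125}.\qquad∎$$

### B.8 Proof of Lemma 4.3

**Points with equal power sums.** We use a classical property of the Chebyshev polynomials $\mathsf T_j$. The zeros of $\mathsf T_M=\mathsf T_{2^d}\circ\mathsf T_h$ are
$$z_l=\cos\frac{(2l-1)\pi}{2M},\qquad l=1,\dots,M.$$
Group them by the value of $\mathsf T_h(z_l)$, which is a zero of $\mathsf T_{2^d}$. There are at most $2^d$ groups, each of size at most $h$. As there are $M=2^dh$ points, both bounds are attained.

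Each group is thus the full set of roots of $\mathsf T_h-c$ for some constant $c$. By Newton's identities, all groups have the same power sums of orders $0,\dots,h-1$. The same holds for the affine images $x_l=(5+z_l)/8\in(\frac12,\frac34)$.

Moreover,
$$z_l-z_{l+1}=2\sin\frac{l\pi}M\sin\frac\pi{2M}\ge\frac4{M^2}.$$
With $\eta=1/(2M^2)$, the blocks $[x_l,x_l+\eta]$ therefore lie in $(\frac12,1)$ and have disjoint interiors.

**Signs.** There are $2^d$ vectors in $\{\pm1\}^D$ whose coordinates have product $(-1)^d$. Assign them bijectively to the groups, and let $\sigma(l)$ be the vector of the group containing $z_l$. Put $\sigma_i(l)=0$ for $i\notin D$, and write $\sigma_J=\prod_{i\in J}\sigma_i$.

Suppose $\emptyset\ne J\subsetneq D$. Flipping one coordinate in $J$ and one in $D\setminus J$ permutes the vectors and negates $\sigma_J$. Together with the equal power sums, this gives
$$\sum_{l=1}^M\sigma_J(l)\,x_l^p=0\qquad(0\le p<h). \tag{B.6}$$

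**Distributions.** Let $g(y)=\frac12\min\{y,\eta-y\}$ on $[0,\eta]$, and let $g=0$ elsewhere. Give $X_i$ the distribution function
$$F_i(x)=x+\sum_l\sigma_i(l)\,g(x-x_l),\qquad x\in[0,1].$$
Its density has the stated properties.

For $j\in S^+$, we have $\Pr[I=j]=\int_0^1F_j'\prod_{i\in S^+\setminus\{j\}}(1-F_i)\,dx$. Outside the blocks, the integrand is the same as for uniform times. At $x=x_l+y$ in block $l$, it equals
$$\big(1+\sigma_j(l)g'(y)\big)\prod_{i\in S^+\setminus\{j\}}\big(1-x_l-y-\sigma_i(l)g(y)\big)=\sum_{J\subseteq S\cap D}\sigma_J(l)\,q_J(x_l,y).$$
Here $q_J(\cdot,y)$ is a polynomial of degree at most $|S|$ whose coefficients do not depend on $l$.

The term $J=\emptyset$ is the uniform integrand. If $|S|<h$, then (B.6) removes every term with $\emptyset\ne J\subsetneq D$ after summing over $l$. This proves part 1.

If $S=D$, then $|S|<h$, and the only nonempty $J$ that remains is $D$. For $j=0$, this term is $(-1)^d(-g)^{d+1}=-g^{d+1}$. Hence $\Pr[I=0]=\frac1{d+2}-\gamma$, where
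$$\gamma=M\int_0^\eta g^{d+1}\,dy=\frac{M\eta}{d+2}\Big(\frac\eta4\Big)^{d+1}\ge4(8M^2)^{-(d+2)}.$$
The last step uses $d+2\le M$.

For $j\in D$, the remaining term does not depend on $j$. The probabilities sum to one, so $\Pr[I=j]=\frac1{d+2}+\frac\gamma{d+1}$. This proves part 2. ∎

### B.9 Proof of Theorem 4.4

If $h<d+2$, then $T\le2^d$ and the claimed bound is negative. So assume $h\ge d+2$.

Let $D$ consist of product $1$ and a uniformly random $d$-subset of $\{2,\dots,n\}$. We compare the *planted* instance of Lemma 4.3 with the instance in which all times are uniform on $(0,1)$. For the given revenues,
$$\rho(S)=\tfrac12+\tfrac12\big(\Pr[I=1]-\Pr[I=0]\big).$$
In the uniform instance, $\rho(S)\le\frac12$ for every $S$. In the planted instance, $D$ is feasible and $\rho(D)\ge\frac12+2\epsilon$, where $\epsilon=(8M^2)^{-(d+2)}$.

Call $S$ *revealing* if $D\subseteq S$ and $|S|<h$. For any other $S$, the two laws of $I$ are within total variation distance $1/(4T)$:

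- If $|S|<h$, they coincide by Lemma 4.3.
- If $|S|\ge h$, the laws of $(I,Z)$ agree on $\{Z\le\frac12\}$, and $\Pr[Z>\frac12]\le2^{-h-1}\le1/(4T)$.

So every assortment that is not revealing has $\rho(S)\le\frac12+\frac1{4T}$ in the planted instance.

The run on the uniform instance is independent of $D$. The probability that it ever offers a revealing set is at most
$$T\binom hd\Big/\binom{n-1}d\le T\Big(\frac h{n-1}\Big)^d\le\frac14 .$$

Couple the two runs by using the same internal randomness and a maximal coupling of the feedback in each round. They separate before a revealing set is offered with probability at most $\frac14$. Hence, with probability at least $\frac12$, the planted run offers no revealing set.

On that event, the gaps $\max_S\rho(S)-\rho(S_t)$ sum to at least $2\epsilon T-\frac14$. The gaps are always nonnegative. Averaging over $D$, the regret is therefore at least
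$$\epsilon T-\tfrac18\ \ge\ T(3M)^{-2d-4}-1,$$
where $M=2^dh$. Some choice of $D$ attains this bound. ∎
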